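# Persistent cycles of a delay embedding recover the patterns of a time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological anomaly detection rests on two premises: each pattern of a time series draws a persistent loop in the delay embedding, and the cycles extracted from the persistence diagram pass near all of the normal behavior. Both fail for general closed curves. We prove both for delay embeddings, with no assumption of periodicity, genericity or positive reach. An excursion of normalized duration $L$ whose sub-windows reach distance $\Delta$ from an arbitrary reference set is homologically non-trivial at every scale between the sampling step and $\Delta/L$. The order $\Delta/L$ is optimal. Over any field, *every* choice of representative cycles for the early and persistent bars approximates all the sub-windows of the signal. This yields a correctness theorem for the algorithm of Bois, Tervil and Oudre, with its score computed on sub-windows. We also prove loop and covering theorems, with the same optimal order, for images and signals on $\mathbb Z^\nu$.

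## 1 Introduction

Many time series, such as electrocardiograms, consist of a few frequent patterns and some rare ones. Bois et al. (2024) proposed to find the rare ones with persistent homology. Their algorithm builds a delay embedding, filters it using the distance to measure (DTM), extracts the 1-cycles that are born early and persist, and scores each point by its distance to these cycles. They bound the interleaving distance between the observed filtration and an ideal one, and argue from this that the cycles should approximate the normal set.

That conclusion does not follow from stability. A closed curve can travel far and come back along almost the same path. Such a *whisker* creates no persistent class, and the extracted cycles need not visit it. Moreover, representative cycles are neither unique nor stable (Bendich et al., 2020). One therefore needs to know whether an arbitrary pattern creates a persistent loop, and whether the computed cycles contain the pattern.

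The available results concern the first question, for restricted signals. Embedding theorems (Takens, 1981; Sauer et al., 1991; Navarrete & Viswanath, 2017) assume genericity and give no scale. Perea & Harer (2015) and Gakhar & Perea (2021) bound persistence from below by Fourier coefficients, for periodic and quasiperiodic functions. Park et al. (2025) obtain a persistent circle for smooth periodic $f$ when $(f,f')$ is quantitatively injective over a period and $f',f''$ are never both small. This excludes signals that rest between patterns or partly repeat themselves. Hien (2026) shows that the one-dimensional classes of a trajectory are generated by its close returns. We know of no lower bound valid for all patterns, and no result forcing arbitrary representatives to cover them.

**Contributions.**

- We prove that every excursion from a reference set creates a persistent class, with an explicit bound that does not depend on its shape (Theorem 1).
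- We prove that any system of representative cycles covers the sub-windows of the signal, over any field (Theorem 2).
- We deduce a detection guarantee for the DTM algorithm in the presence of noise, anomalies and subsampling (Theorem 3).
- We extend the loop theorem, and the covering theorem in characteristic zero, to $\nu$-dimensional signals and $\nu$-cycles (Theorem 4).
- We show that the dependence on duration or volume is optimal in every dimension.

Two classical ideas guide the proofs. An oriented flow has non-zero intersection with a wall that it crosses in one direction only (Schwartzman, 1957; Sullivan, 1976; see Bellissard et al., 2006, for tilings). Sparse sets of positions can be selected by local rules, as in the marker lemma of Krieger (1982). Our task is to build walls and markers that survive at a positive Rips scale, and to find that scale.

Section 2 gives the background and Section 3 describes the algorithm. Section 4 treats time series, Section 5 treats higher dimensions, and Section 6 studies optimality.

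## 2 Background and problem formulation

### 2.1 Model and problem

We use the model of Bois et al. (2024), with time counted in samples and values in a Euclidean space $E$. Fix integers $d\ge2$ and $\tau\ge1$.

An *atom* of length $l$ is a non-zero continuous function $\mathbb R\to E$ vanishing outside $[0,l]$. The signal $\mathbf x$ is a finite sum of translates of atoms, called *occurrences*. The atoms $\mathbf n_1,\dots,\mathbf n_M$, of lengths $l_1,\dots,l_M$, are *normal*, and each occurs at least $\kappa\ge1$ times. The other atoms are *abnormal*. We observe $\mathbf y[t]=\mathbf x(t)+\boldsymbol\varepsilon[t]$ for $t=1,\dots,n$. For integers $1\le t\le n-(d-1)\tau$, put
$$X[t]=(\mathbf x(t+j\tau))_{0\le j<d},\qquad Y[t]=(\mathbf y[t+j\tau])_{0\le j<d}.$$
The points $Y[t]$, counted with multiplicity, form the cloud $\hat Y$. An occurrence supported in $[t_0,t_0+l]$ affects $X[t]$ only for $t$ in its *range* $[t_0-(d-1)\tau,\,t_0+l]$.

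**Assumption 1.** *The ranges are pairwise disjoint and contained in $[1,n-(d-1)\tau]$.*

A time is *abnormal* if it lies in the range of an abnormal occurrence, and *normal* otherwise. Let $n_{\mathbf a}$ be the number of abnormal integer times. Write $N_i(s)=(\mathbf n_i(s+j\tau))_{0\le j<d}$. The *normal set* is $X_{\mathbf n}=\bigcup_iN_i(\mathbb R)$. It contains $0$ and every $X[t]$ with $t$ normal.

**Definition 1** (Detection). *A set of flagged times is correct if it contains no normal time and meets the range of every abnormal occurrence.*

This model is needed only for Theorem 3.

### 2.2 Topological data analysis background

For a subset $W$ of a Euclidean space, $W^\eta$ is the union of the closed balls of radius $\eta$ centered in $W$. The simplices of $\mathsf{Rips}_r(W)$ are the finite subsets of $W$ of diameter at most $r$.

The DTM of $\hat Y$ with $q$ neighbors is the function $f$ such that $f(u)^2$ is the mean squared distance from $u$ to its $q$ nearest points in $\hat Y$. It is 1-Lipschitz (Chazal et al., 2011). The *DTM filtration* $V$ on a subsample $\tilde Y\subset\hat Y$ is the flag filtration in which a vertex $u$ enters at $f(u)$ and an edge $[u,v]$ enters at
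$$\tfrac12\big(\|u-v\|+f(u)+f(v)\big)$$
(Anai et al., 2020, with exponent 1).

Let $K$ be a filtration of a finite complex and $\mathbb F$ a field. Bars are intervals $[\text{birth},\text{death})$, and the *persistence* of a bar is its length.

**Definition 2** (Representatives). *A system of representatives in degree $\nu$ assigns to each bar a $\nu$-cycle present at its birth, so that for every $\alpha$ the cycles of the bars containing $\alpha$ give a basis of $H_\nu(K_\alpha;\mathbb F)$.*

Matrix reduction produces such a system (Edelsbrunner et al., 2002; Edelsbrunner & Harer, 2010). We will use the following property.

**(R)** The image of $H_\nu(K_\alpha;\mathbb F)\to H_\nu(K_{\alpha'};\mathbb F)$ is spanned by the representatives of the bars containing $[\alpha,\alpha']$.

Indeed, these classes lie in the image, are independent, and their number is the rank of the map.

### 2.3 Delay embeddings and sub-windows

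Write $d=m+2k-1$ with $m,k\ge1$. One may think of $k$ as about $d/4$. A *window* $u\in E^d$ has $2k$ *sub-windows* $u^{(0)},\dots,u^{(2k-1)}\in E^m$, where $u^{(j)}$ consists of the $m$ consecutive entries starting at offset $j$. For non-empty $Z\subset E^d$, let $\mathsf{Sub}(Z)$ be the set of all sub-windows of its points, at all offsets. Define
$$\sigma_Z(w)=\operatorname{dist}(w,\mathsf{Sub}(Z)),\qquad s_Z(u)=\max_{0\le j<2k}\sigma_Z(u^{(j)}).$$
Both functions are 1-Lipschitz, and $s_Z$ vanishes on $Z$.

**Definition 3** (Trajectories). *A trajectory is a sequence $\gamma=(u_0,\dots,u_T)$, $T\ge1$, of the form $u_t=(z_t,\dots,z_{t+d-1})$ for some sequence $z$ in $E$. It is closed if $u_0=u_T$. For trajectories $\gamma_1,\dots,\gamma_M$ with $T_1,\dots,T_M$ steps, we denote by $W$ the set of their points and by $\delta$ an upper bound on the distance between consecutive points. Their duration is*
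$$L=\sum_{i=1}^M\lceil T_i/k\rceil .$$

For $r\ge\delta$, a trajectory defines an integer 1-chain of $\mathsf{Rips}_r(W)$. The normal atom $\mathbf n_i$ defines a closed trajectory from $0$ to $0$:
$$\gamma_i=\big(N_i(j\tau)\big)_{-(d-1)\le j\le\lceil l_i/\tau\rceil}.\tag{1}$$
The duration of these trajectories depends on the dictionary of normal atoms, and not on the length of the recording.

## 3 Method

### 3.1 Motivation

A trajectory has an orientation that can be read from a single window. An unusual sub-window enters through the right half of the window and leaves through the left half. The beginning of an excursion therefore looks different from its end, and the two cannot cancel in homology.

At scale $r$, this reading can be ambiguous for a threshold $c$ if both halves of some window have scores within $r$ of $c$. We will see that $k$ time steps can make only an interval of thresholds of length $r$ ambiguous. An excursion of duration $L$ and height greater than $Lr$ thus has an unambiguous threshold, which defines a cocycle. Taking the extracted cycles themselves as the reference set then shows that they cannot miss much.

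### 3.2 Algorithm description

The parameters are $d,\tau,k,q$, a birth threshold $b$ and a persistence threshold $\lambda\ge0$.

1. Compute $\hat Y$, a subsample $\tilde Y$, and the DTM filtration $V$.
2. Compute any system of representatives in degree 1.
3. Let $Z$ consist of $0$ and the vertices of the representatives of all bars with birth at most $b$ and persistence greater than $\lambda$.
4. Give time $t$ the score $s_Z(Y[t])$.

This is the algorithm of Bois et al. (2024) with three changes. The thresholds are parameters instead of being read from gaps in the diagram. The resting state $0$ is added to $Z$. Distances are measured between sub-windows, for a reason explained in Section 6.2.

## 4 Theoretical study

### 4.1 Theorem statements

**Theorem 1** (Every excursion is a loop). *Let $\gamma_1,\dots,\gamma_M$ be trajectories and let $Z\subset E^d$ be any set containing their endpoints. Let $\eta\ge0$ and $r>0$ with $r\ge\delta$. There is an integer 1-cocycle $\varphi$ on $\mathsf{Rips}_r(W^\eta\cup Z)$, vanishing on $\mathsf{Rips}_r(Z)$, such that $0\le\varphi(\gamma_i)\le L$ for all $i$, and*
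$$\max_{u\in\gamma_i}s_Z(u)>L(r+2\eta)\quad\Longrightarrow\quad\varphi(\gamma_i)\ge1 .$$
*In that case $\gamma_i$ has infinite order in $H_1(\mathsf{Rips}_r(W^\eta\cup Z),\mathsf{Rips}_r(Z);\mathbb Z)$.*

**Remark 1.** This is a converse to stability. If $W\subset Z^\epsilon$, moving each point into $Z$ shows that the relative classes vanish at scale $\delta+2\epsilon$. Theorem 1 says that if they vanish at scale $r$, all sub-windows are within $Lr$ of $\mathsf{Sub}(Z)$. The set $Z$ may be of any size or complexity.

**Corollary 1** (Every atom is a loop). *Let $z$ be a non-zero sequence vanishing outside $l$ consecutive indices, and let $\gamma$ be its trajectory from $0$ to $0$, with $l+d$ steps. Then $\gamma$ is non-zero in $H_1(\mathsf{Rips}_r(W);\mathbb Q)$ whenever*
$$\delta\le r\le\frac{d}{9(l+d)}\max_{u\in\gamma}\|u\|.$$

*Proof.* Take $Z=\{0\}$, $\eta=0$ and $k=\lfloor(d+2)/4\rfloor\ge d/5$. Then $L\le6(l+d)/d$. Since $m\ge d/2$, two sub-windows cover a window, so $s_Z(u)\ge\|u\|/\sqrt2$. Theorem 1 applies because $6/9<1/\sqrt2$. ∎

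Put $J=0$ if $\mathbb F$ has characteristic zero, and $J=\lfloor\log_pL\rfloor$ if it has characteristic $p$.

**Theorem 2** (Persistent cycles cover the signal). *Let $\gamma_1,\dots,\gamma_M$ be closed trajectories, let $\lambda>0$ and $b\ge\delta+J\lambda$. Choose any system of representatives over $\mathbb F$ for the Rips filtration of $W$ in degree 1. Let $Z$ consist of the starting points of the $\gamma_i$ and the vertices of the representatives of the bars with birth at most $b$ and persistence greater than $\lambda$. Then*
$$d_H\big(\mathsf{Sub}(Z),\mathsf{Sub}(W)\big)\le L(b+\lambda),$$
*where $d_H$ is the Hausdorff distance.*

For the model of Section 2.1, let $L$ be the duration of the trajectories (1), and set
$$\delta=\max_i\sup_{|s-s'|\le\tau}\|N_i(s)-N_i(s')\|,\qquad \xi=\max_t\|Y[t]-X[t]\|,\qquad\rho=d_H(\tilde Y,\hat Y).$$

**Theorem 3** (Correctness of the algorithm). *Suppose that Assumption 1 holds, that $\max(1,2n_{\mathbf a})\le q\le\kappa(d-1)\tau$, and that*
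$$b\ge3e+J\lambda,\qquad\text{where }e=\xi+\rho+\delta\Big\lceil\frac q{\kappa\tau}\Big\rceil .$$
*Put $\beta=b+\lambda$. For every system of representatives, the set $Z$ of Section 3.2 satisfies*
$$d_H\big(\mathsf{Sub}(Z),\mathsf{Sub}(X_{\mathbf n})\big)\le8L\beta\qquad\text{and}\qquad\max_t\big|s_Z(Y[t])-s_{X_{\mathbf n}}(X[t])\big|\le8L\beta .$$
*In particular, if the range of each abnormal occurrence contains a time with $s_{X_{\mathbf n}}(X[t])>16L\beta$, then flagging the scores above $8L\beta$ is correct.*

The computed score thus approximates, uniformly in time, the score of an oracle that knows the normal atoms and the clean signal. Normal atoms may share segments, stay constant or repeat themselves.

The proofs have three steps.

- **Cocycle step:** we find an unambiguous threshold and prove Theorem 1.
- **Covering step:** Proposition 1 turns the cocycle into a statement on representatives, and gives Theorem 2.
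- **Density step:** we check that the DTM filtration satisfies the hypotheses of Proposition 1.

### 4.2 Cocycle step

Define the scores of the two halves of a window:
$$A(u)=\max_{0\le j<k}\sigma_Z(u^{(j)}),\qquad B(u)=\max_{k\le j<2k}\sigma_Z(u^{(j)}).$$
They are 1-Lipschitz, they vanish on $Z$, and $s_Z=\max(A,B)$. Along a trajectory, put $g(t)=\sigma_Z(z_t,\dots,z_{t+m-1})$. Then $A(u_t)$ and $B(u_t)$ are the maxima of $g$ on $[t,t+k-1]$ and $[t+k,t+2k-1]$ respectively.

Call a level $c\ge0$ *ambiguous* if some $u\in W^\eta\cup Z$ satisfies
$$\max(A(u),B(u))\le c<\min(A(u),B(u))+r.\tag{2}$$

**Lemma 1.** *Some level in $[0,L(r+2\eta)]$ is not ambiguous.*

*Proof.* If $|t-t'|\le k$, one of the intervals $[t',t'+k-1]$ and $[t'+k,t'+2k-1]$ lies in $[t,t+2k-1]$. Hence
$$\min(A(u_{t'}),B(u_{t'}))\le s_Z(u_t).\tag{3}$$
Cover the times of $\gamma_i$ by $\lceil T_i/k\rceil$ blocks of at most $k+1$ consecutive times. There are $L$ blocks in total. For a block $I$, let $c_I=\min_{t\in I}s_Z(u_t)$.

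If (2) holds for a point within $\eta$ of $u_{t'}$ with $t'\in I$, then (3) gives
$$c\in[c_I-\eta,\ c_I+\eta+r).$$
If (2) holds for a point of $Z$, then $c\in[0,r)$. This lies in the interval of a block containing a starting point, for which $c_I=0$.

The ambiguous levels are thus covered by $L$ half-open intervals of length $r+2\eta$. Each contains at most one of the $L+1$ numbers $j(r+2\eta)$, $0\le j\le L$. ∎

*Proof of Theorem 1.* Let $c$ be given by Lemma 1, and put
$$P=\{A\le c,\ B\le c\},\qquad Q=\{A\le c,\ B>c\}.$$
Let $\varphi$ be $1$ on edges oriented from $P$ to $Q$, $-1$ on the reversed edges, and $0$ on all other edges. It vanishes on $\mathsf{Rips}_r(Z)$ because $Z\subset P$.

On a triangle with all its vertices in $P\cup Q$, $\varphi$ is the coboundary of the indicator of $Q$. On a triangle that misses $P$ or misses $Q$, it is zero. Any other triangle has vertices $u\in P$, $v\in Q$ and $w$ with $A(w)>c$. Then $A(u)>c-r$ and $B(u)>c-r$, so $u$ satisfies (2), which is impossible. Hence $\varphi$ is a cocycle.

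If $u_t\in Q$, then $g>c$ somewhere on $[t+k,t+2k-1]\subset[t+1,t+2k]$, so $u_{t+1}\notin P$. No step of a trajectory therefore has value $-1$.

A step from $u_t$ of value $1$ requires $g(t+2k)>c$, so the next $2k$ points are outside $P$. Thus $0\le\varphi(\gamma_i)\le\lceil T_i/(2k+1)\rceil\le L$.

Finally, suppose that $s_Z$ exceeds $L(r+2\eta)\ge c$ somewhere on $\gamma_i$. As $u_0\in P$, there is a $t$ with $u_t\in P$ and $u_{t+1}\notin P$. Since $[t+1,t+k]\subset[t,t+2k-1]$, we have $A(u_{t+1})\le c$. So $u_{t+1}\in Q$, and this step has value $1$. ∎

### 4.3 Covering step

The integer $\varphi(\gamma_i)$ may vanish in $\mathbb F$. This matters because Bois et al. (2024) compute over $\mathbb Z/2\mathbb Z$. We handle it by following the divisibility of $\varphi$ along the filtration.

**Proposition 1.** *Let $\gamma_1,\dots,\gamma_M$ be closed trajectories and let $K$ be a finite filtration with vertices in $E^d$. Let $a,\lambda,\eta\ge0$, $b\ge a+J\lambda$, and $r>0$ with $r\ge\delta+2\eta$. Assume that:*

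1. *$K_{b+\lambda}\subset\mathsf{Rips}_r(W^\eta)$;*
2. *a map $\pi$ from $W$ to the vertices of $K_a$ moves points by at most $\eta$, and sends consecutive points of each trajectory to equal or adjacent vertices of $K_a$.*

*Let $Z$ contain the starting points of the $\gamma_i$ and the vertices of the representatives of all bars with birth at most $b$ and persistence greater than $\lambda$. Then $s_Z\le L(r+2\eta)$ on $W$.*

*Proof.* Suppose not. Theorem 1 gives a cocycle $\varphi$ and an index $i$ with $1\le\varphi(\gamma_i)\le L$. By the first hypothesis, $\varphi$ restricts to $K_{b+\lambda}$. The points $u_t,u_{t+1},\pi(u_t),\pi(u_{t+1})$ span a simplex of $\mathsf{Rips}_r(W^\eta)$. So $\gamma_i$ is homologous there to the cycle $\pi(\gamma_i)$ of $K_a$, and $1\le\varphi(\pi(\gamma_i))\le L$.

For $a\le\alpha\le b+\lambda$, write
$$\varphi\big(H_1(K_\alpha;\mathbb Z)\big)=\mu(\alpha)\mathbb Z,\qquad1\le\mu(\alpha)\le L.$$
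If $\alpha\le\alpha'$, then $\mu(\alpha')$ divides $\mu(\alpha)$.

There is an $\alpha\in[a,b]$ such that the integer $\mu(\alpha)/\mu(\alpha+\lambda)$ is non-zero in $\mathbb F$. In characteristic zero, take $\alpha=a$. In characteristic $p$, the $p$-adic valuations of $\mu(a+j\lambda)$ for $0\le j\le J+1$ form a non-increasing sequence of $J+2$ integers in $[0,J]$, so two consecutive ones are equal.

Since $H_0$ is free, $H_1(K_{\alpha+\lambda};\mathbb F)=H_1(K_{\alpha+\lambda};\mathbb Z)\otimes\mathbb F$. The integer-valued homomorphism $\varphi/\mu(\alpha+\lambda)$ therefore induces a linear form $\chi$ on this space. By the choice of $\alpha$, $\chi$ is non-zero on the image of $H_1(K_\alpha;\mathbb F)$.

By (R), this image is spanned by representatives whose vertices lie in $Z$. Each is an $\mathbb F$-cycle of the graph formed by the edges of $K_\alpha$ with both ends in $Z$. The cycle space of a graph over any field is spanned by integer cycles, and $\varphi$ vanishes on this graph. So $\chi$ vanishes on the image, a contradiction. ∎

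*Proof of Theorem 2.* Apply Proposition 1 to the Rips filtration of $W$, with $a=\delta$, $\eta=0$, $r=b+\lambda$ and $\pi$ the identity. Since $Z\subset W$, the bound on $s_Z$ is the stated Hausdorff bound. ∎

**Remark 2.** The only metric property used is that taking a sub-window is 1-Lipschitz. Theorems 1 and 2 therefore also hold for the other $\ell^p$ norms. They hold as well when windows and sub-windows are taken modulo affine sequences, which removes linear trends.

### 4.4 Density step

*Proof of Theorem 3.* We apply Proposition 1 to $K=V$ and the trajectories (1), with
$$a=3e,\qquad\eta=\tfrac74\beta,\qquad r=4\beta .$$
We have $\delta+\xi+\rho\le e\le\beta/3$, so $r\ge\delta+2\eta$. Also $W\subset X_{\mathbf n}\subset W^\delta$.

*First hypothesis.* Let $v$ be a vertex with $f(v)\le\beta$. The closed ball of radius $\sqrt2\beta$ around $v$ contains more than $q/2$ points of $\hat Y$, since otherwise $f(v)^2>\beta^2$. As $q/2\ge n_{\mathbf a}$, one of these points has a normal time. Hence
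$$\operatorname{dist}(v,X_{\mathbf n})\le\sqrt2\beta+\xi,\tag{4}$$
and $\operatorname{dist}(v,W)\le(\sqrt2+\frac13)\beta\le\eta$. Edges of $V_\beta$ have length at most $2\beta\le r$.

*Second hypothesis.* Write $u\in W$ as $N_i(s)$ with $s\in[-(d-1)\tau,l_i]$. Choose an occurrence of $\mathbf n_i$, starting at $t_0$, and an integer $t$ in its range with $|t-t_0-s|\le1$. Let $\pi(u)\in\tilde Y$ be within $\rho$ of $Y[t]$. Then $\|\pi(u)-u\|\le\delta+\xi+\rho\le\eta$.

Put $h=\lceil q/\kappa\rceil\le(d-1)\tau$ and $\delta'=\delta\lceil h/\tau\rceil=\delta\lceil q/(\kappa\tau)\rceil$. Choose a closed interval of length $h$ inside $[-(d-1)\tau,l_i]$ that contains $t-t_0$. Its translates to $\kappa$ occurrences of $\mathbf n_i$ contain at least $\kappa h\ge q$ integers. The corresponding points of $\hat Y$ lie within $\delta'+2\xi$ of $Y[t]$. Therefore
$$f(\pi(u))\le\delta'+2\xi+\rho .$$
The images of consecutive points are at distance at most $3\delta+2\xi+2\rho$. They and the edge between them are thus present at filtration value $\frac32\delta+\delta'+3\xi+2\rho\le3e$.

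*Conclusion.* Proposition 1 gives $s_Z\le\frac{15}2L\beta$ on $W$. Every point of $\mathsf{Sub}(X_{\mathbf n})$ is therefore within $\frac{15}2L\beta+\delta$ of $\mathsf{Sub}(Z)$. Inequality (4) gives a smaller bound in the other direction. It follows that
$$|s_Z(Y[t])-s_{X_{\mathbf n}}(X[t])|\le d_H\big(\mathsf{Sub}(Z),\mathsf{Sub}(X_{\mathbf n})\big)+\xi\le\tfrac{15}2L\beta+\delta+\xi\le8L\beta .$$
The last assertion follows because $s_{X_{\mathbf n}}(X[t])=0$ at normal times. ∎

**Remark 3.** The condition $q\ge2n_{\mathbf a}$ is used only for (4), which is the usual robustness of the DTM. The new content is the opposite inclusion: the extracted cycles retain all of the normal behavior. We do not claim that the algorithm outperforms nearest-neighbor scores.

## 5 Images and higher-dimensional signals

### 5.1 Theorem statement

Let $\mathbf x:\mathbb Z^\nu\to E$. Its *patch* $X[t]$ is the array $(\mathbf x[t+i])_{i\in\{0,\dots,d-1\}^\nu}$. Let $W$ be the set of patches, and let $\delta$ bound $\|X[t]-X[t']\|$ for $|t-t'|_\infty\le1$. We define $\mathsf{Sub}$, $\sigma_Z$ and $s_Z$ as before, using cubical sub-patches of side $m$.

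Triangulate $\mathbb R^\nu$ in the standard way, with $\nu!$ simplices in each unit cube. The map $t\mapsto X[t]$ is simplicial into $\mathsf{Rips}_\delta(W)$. Let $\Gamma$ be the image of the sum of all positively oriented $\nu$-simplices. If $X[t]\in Z$ for all but finitely many $t$, then $\Gamma$ is a finite cycle relative to $\mathsf{Rips}_\delta(Z)$. If $\mathbf x$ has finite support, it is an absolute cycle.

**Theorem 4.** *For every $\nu\ge1$ there is a constant $C_\nu$ with the following properties, for all $r>0$ with $r\ge\delta$.*

1. *Suppose that $\{t:X[t]\notin Z\}$ is covered by $L\ge1$ translates of $\{1,\dots,k\}^\nu$, and that $\max_Ws_Z>C_\nu Lr$. Then some integer $\nu$-cocycle on $\mathsf{Rips}_r(W\cup Z)$ vanishes on $\mathsf{Rips}_r(Z)$ and is positive on $\Gamma$.*
2. *Suppose that $\{t:X[t]\ne0\}$ is covered by $L\geq 1$ such cubes and that $\mathbb F$ has characteristic zero. Choose any system of representatives in degree $\nu$ for the Rips filtration of $W$. Let $Z$ consist of $0$ and the vertices of the representatives of the bars containing $[\delta,r]$. Then $d_H(\mathsf{Sub}(Z),\mathsf{Sub}(W))\le C_\nu Lr$.*

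One threshold is no longer enough, because the boundary of a superlevel set is a hypersurface and we need isolated points. We remove one dimension at a time. After each removal we smooth the result and choose a new threshold by averaging. The total uncertainty grows by a constant factor at each stage, so the volume $L$ is paid only once.

### 5.2 Marker step

Distances in $\mathbb Z^\nu$ are taken in the sup norm, and $B_a=\{-a,\dots,a\}^\nu$. Fix an integer $a\ge1$ and put
$$D=4\nu a,\qquad R=11D,\qquad C_0=2(45\nu)^\nu .$$

**Proposition 2** (Stable markers). *Let $g:\mathbb Z^\nu\to[0,\infty)$ have finite support $\Omega$ and maximum $\Delta$. Let $r>0$ satisfy*
$$4r\,C_0^\nu\,|\Omega+B_R|<\Delta\,|B_a|.\tag{5}$$
*There is a rule, commuting with translations, that assigns a set $\mathcal P(g')\subset\mathbb Z^\nu$ to every function $g':\mathbb Z^\nu\to\mathbb R$, such that:*

- **(a)** *$\mathcal P(0)=\emptyset$, and whether $t\in\mathcal P(g')$ depends only on $g'$ on $t+B_{\nu(R+a)+D}$;*
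- **(b)** *distinct points of $\mathcal P(g')$ are more than $10D$ apart;*
- **(c)** *$\mathcal P(g)$ is finite and non-empty;*
- **(d)** *if $\|g'-g\|_\infty\le r$, every point of $\mathcal P(g)$ is within $2D$ of a point of $\mathcal P(g')$.*

*Proof.* The rule depends on thresholds $c_1,\dots,c_{\nu+1}\in(0,1)$, chosen below in terms of $g$ and $r$. Let $H_j=\{y\in B_R:y_j<-a\}$. Starting from $f_0=\max(0,\,2g'/\Delta-1)$, define for $j=1,\dots,\nu$
$$\begin{aligned}
S_j&=\{t:f_{j-1}(t)>c_j\},\\
T_j&=\{t:\ S_j\text{ meets }t+B_a\text{ and misses }t+H_j\},\\
f_j(t)&=|T_j\cap(t+B_a)|\,/\,|B_a| .
\end{aligned}$$
Finally let $S=S_{\nu+1}=\{f_\nu>c_{\nu+1}\}$.

*Separation.* If $t,t'\in T_j$ are at distance at most $R-a$, then $|t_j-t'_j|\le2a$. Indeed, if $t'_j<t_j-2a$, a point of $S_j\cap(t'+B_a)$ would lie in $t+H_j$.

We have $S_{j+1}\subset T_j+B_a\subset S_j+B_{2a}$, so $S\subset T_j+B_{(2\nu-1)a}$ for every $j$. Take two points of $S$ at distance at most $10D$. The nearby points of $T_j$ are at distance at most $10D+(4\nu-2)a\le R-a$. So the $j$-th coordinates of our two points differ by at most $2a+(4\nu-2)a=D$.

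Any two points of $S$ are thus at distance at most $D$ or more than $10D$, and $S$ splits into clusters of diameter at most $D$. Let $\mathcal P(g')$ consist of the lexicographically first point of each cluster. This gives (b). It also gives (a), since each stage looks at distance at most $R+a$.

*Existence.* For $g'=g$, the function $f_0$ has finite support and takes the value $1$. Suppose that $f_{j-1}$ has these two properties. Then $S_j$ is finite and non-empty. If $s\in S_j$ has minimal $j$-th coordinate, then $s+B_a\subset T_j$. So $f_j(s)=1$, and $f_j$ has finite support. Induction gives (c), whatever the thresholds.

*Stability.* Let $\mathcal G=\{g':\|g'-g\|_\infty\le r\}$. Once $c_1,\dots,c_j$ are fixed, let $f_j^+$ and $f_j^-$ be the pointwise supremum and infimum of $f_j$ over $g'\in\mathcal G$. Set
$$\omega_j(t)=\max_{t+B_R}(f_j^+-f_j^-),\qquad e_j=\sum_t\omega_j(t).$$
By (5), $r<\Delta/2$. So $f_0^+=0$ outside $\Omega$, and $e_0\le4r|\Omega+B_R|/\Delta$.

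For non-empty $H\subset B_R$, consider the test "$S_{j+1}$ meets $t+H$". Call it *undecided* if its outcome is not constant on $\mathcal G$. This requires
$$\max_{t+H}f_j^-\le c_{j+1}<\max_{t+H}f_j^+,$$
which confines $c_{j+1}$ to an interval of length at most $\omega_j(t)$. For fixed $H$, a uniformly random threshold lies on average in at most $e_j$ of these intervals.

For $j<\nu$, we can therefore choose $c_{j+1}$ so that at most $2e_j$ tests with $H=B_a$ or $H=H_{j+1}$ are undecided. Let $U$ be the set of points whose membership in $T_{j+1}$ is not constant on $\mathcal G$. Then $|U|\le2e_j$ and
$$\omega_{j+1}(t)\le\frac{|U\cap(t+B_{R+a})|}{|B_a|},\qquad\text{so}\qquad e_{j+1}\le2e_j\frac{|B_{R+a}|}{|B_a|}\le C_0e_j .$$
By (5), $e_\nu<|B_a|$. Choose $c_{\nu+1}$ so that fewer than $|B_a|$ of the tests "$S$ meets $t+B_a$" are undecided.

Let $p\in\mathcal P(g)$. For the function $g$, this test succeeds at all $|B_a|$ points of $p+B_a$. At one of them it therefore succeeds for every $g'\in\mathcal G$. The set $S$ built from $g'$ then meets $p+B_{2a}$, and $\mathcal P(g')$ has a point within $2a+D\le2D$ of $p$. ∎

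### 5.3 Cocycle step

*Proof of Theorem 4.* Take $C_\nu=4C_0^\nu(114\nu^2)^\nu$. We have not tried to optimize this constant.

For the first assertion, let $\Delta=\max_Ws_Z$. Moving along a coordinate axis, one reaches a patch of $Z$ in at most $Lk$ steps. So $\Delta\le Lk\delta$, and the hypothesis forces $k>C_\nu\ge70\nu^2$. Put $a=\lfloor k/(70\nu^2)\rfloor\ge1$, so that $k\le140\nu^2a$.

For a patch $u$ and $y\in B_{k-1}$, let $g_u(y)$ be the value of $\sigma_Z$ on the sub-patch of $u$ at offset $y+(k,\dots,k)$. Put $g(t)=g_{X[t]}(0)$. Then $g_{X[t]}(y)=g(t+y)$ and $\max g=\Delta$. The support $\Omega$ of $g$ lies in the $L$ cubes, so
$$|\Omega+B_R|\le L(k+2R)^\nu\le L(114\nu^2)^\nu|B_a|.$$
Thus (5) holds. Let $\mathcal P$ be the rule of Proposition 2.

*Local coordinates.* We have $6D+\nu(R+a)\le69\nu^2a\le k-1$. By (a), the markers in $B_{5D}$ are the same for all extensions of $g_u$ to $\mathbb Z^\nu$. By (b), there is at most one. If it exists, denote it by $-\psi(u)$.

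The map $\psi$ is undefined on $Z$, where $g_u=0$. On $W$, it is defined at $X[t]$ exactly when some $p\in\mathcal P(g)$ is within $5D$ of $t$, and then $\psi(X[t])=t-p$. For $u,v\in W\cup Z$ we claim that
$$\psi(u)\in B_{3D},\ \|u-v\|\le r\quad\Longrightarrow\quad\psi(v)\text{ is defined and }|\psi(u)-\psi(v)|_\infty\le2D.\tag{6}$$
Indeed, $u=X[t]$ for some $t$. Let $g'$ equal $g_v(\cdot-t)$ on $t+B_{k-1}$ and $g$ elsewhere. Then $\|g'-g\|_\infty\le r$. By (d), $g'$ has a marker within $2D$ of $t-\psi(u)$, hence within $5D$ of $t$. This proves (6).

*The cocycle.* Fix $\zeta\in(0,1)^\nu$ outside every affine hyperplane spanned by lattice points. For lattice points $y_0,\dots,y_\nu$, let $\theta(y_0,\dots,y_\nu)$ be the orientation sign of their simplex if it contains $\zeta$, and $0$ otherwise. The coboundary of $\theta$ is zero, because each of its values is the degree at $\zeta$ of a piecewise affine map from a $\nu$-sphere to $\mathbb R^\nu$. Define
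$$\varphi(u_0,\dots,u_\nu)=\theta(\psi(u_0),\dots,\psi(u_\nu))$$
if all the $\psi(u_i)$ are defined and lie in $B_{3D}$, and $\varphi=0$ otherwise. It vanishes on $\mathsf{Rips}_r(Z)$.

Consider a $(\nu+1)$-simplex of $\mathsf{Rips}_r(W\cup Z)$ with a facet on which $\varphi\ne0$. Every pair of its vertices includes a vertex of that facet. By (6), $\psi$ is defined at all its vertices, and the values have diameter at most $2D$. If the image of any facet contains $\zeta$, its vertices are within $2D$ of $\zeta$, hence in $B_{3D}$. So $\varphi=\theta\circ\psi$ on all the facets, and their alternating sum is zero. Hence $\varphi$ is a cocycle.

By (b), the vertices of a simplex of the triangulation cannot be within $3D$ of two different markers. The simplex therefore contributes $1$ to $\varphi(\Gamma)$ if it contains $p+\zeta$ for some $p\in\mathcal P(g)$, and $0$ otherwise. So $\varphi(\Gamma)=|\mathcal P(g)|\ge1$.

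For the second assertion, (R) shows that $\Gamma$ is homologous over $\mathbb F$, in $\mathsf{Rips}_r(W)$, to a cycle of $\mathsf{Rips}_r(Z)$. Every integer cocycle vanishing on $\mathsf{Rips}_r(Z)$ thus vanishes on $\Gamma$. The first assertion gives $\max_Ws_Z\le C_\nu Lr$. ∎

## 6 Optimality

### 6.1 Influence of the duration

**Proposition 3.** *Let $\nu,M\ge1$ and $4\nu M\le m\le k$. There is a finitely supported real signal on $\mathbb Z^\nu$ with $\delta\le1/M$, $L\le4^\nu M$ and $\max_Ws_{\{0\}}=1$, for which every inclusion $\mathsf{Rips}_r(W)\subset\mathsf{Rips}_{r+2/M}(W)$ is null-homotopic.*

*Proof.* Let $\mathbf b[t]$ be proportional to $\prod_i\sin(\pi t_i/(m+1))$ on $\{1,\dots,m\}^\nu$ and zero elsewhere, with $\|\mathbf b\|_2=1$. A unit shift along an axis changes $\mathbf b$ by $2\sin(\pi/(2m+2))\le\pi/(m+1)$ in norm.

Place the atoms $(j/M)\mathbf b$, $1\le j\le M$, far apart. Then $\delta\le\nu\pi/(m+1)\le1/M$ and $\max_Ws_{\{0\}}=1$. Since $m+d\le4k$, each atom contributes at most $4^\nu$ to $L$. For $\nu=1$, this also holds with one closed trajectory per atom.

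Write each $u\in W$, once and for all, as $(j/M)v$ with $v$ a patch of $\mathbf b$. For $0\le i\le M$, put
$$h_i(u)=\frac{\lfloor ij/M\rfloor}{M}\,v\in W .$$
Then $h_0=0$ and $h_M$ is the identity. For $i<M$, both $h_i(u)$ and $h_{i+1}(u)$ are within $1/M$ of $(i/M)u$. So $h_i$ and $h_{i+1}$ are contiguous maps from $\mathsf{Rips}_r(W)$ to $\mathsf{Rips}_{r+2/M}(W)$. ∎

In this example, the cycles traced by the signal are trivial at scale $r=3/M$, although their height is at least $Lr/(3\cdot4^\nu)$. No bar of positive degree has persistence above $2/M$, so with $\lambda=2/M$ the extracted set is $\{0\}$. Thus Theorem 1, and Theorem 2 in characteristic zero, are sharp within a factor $12$. The linear dependence on $L$ in Theorem 4 is optimal for every $\nu$.

### 6.2 Influence of the sub-windows

Theorem 1 becomes false, even up to a constant, if $s_Z$ is replaced by the distance to $Z$.

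**Proposition 4.** *There are closed trajectories $\gamma$ with $L=12$ and $\delta\le7$, and sets $Z\subset W$ containing their endpoints, such that $\gamma$ is homologous in $\mathsf{Rips}_9(W)$ to a cycle of $\mathsf{Rips}_9(Z)$, while $d_H(W,Z)$ is arbitrarily large.*

*Proof.* Let $N$ be even, $d=N^2$ and $k=d/4$. Take the wave packet
$$z_t=\max(0,1-|t|/d)\cos(2\pi t/N),$$
its trajectory $\gamma=(u_t)_{-2d\le t\le d}$, and $Z=\{u_t:N\text{ divides }t\}$. Coordinatewise estimates give $\|u_{t+1}-u_t\|\le7$ and $\|u_{t+N}-u_t\|\le1$.

Let $\ell_j$ be the loop through $u_{jN},\dots,u_{jN+N-1}$ and back to $u_{jN}$. Its edges have length at most $8$. The loops $\ell_j$ and $\ell_{j+1}$ are pointwise within $1$, hence homologous at scale $9$. Since $\ell_j$ is constant for large $j$, all these loops are boundaries. At scale $9$, the difference between $\gamma$ and the cycle $(u_{jN})_j$ is homologous to $\sum_j\ell_j$, so it is a boundary too.

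The window $u_{N/2}$ is in opposite phase to all points of $Z$, so its inner products with them are non-positive. Hence $\operatorname{dist}(u_{N/2},Z)\ge\|u_{N/2}\|\sim N/\sqrt6$. ∎

### 6.3 Influence of the step

Corollary 1 is informative only when the step $\delta$ is small compared with the amplitude, and some such condition is necessary. For a single unit spike, $W$ consists of $0$ and the standard basis of $\mathbb R^d$. Its Rips complex is successively a discrete set, a star and a simplex, so it never has a non-trivial 1-cycle.

## 7 Conclusion

The orientation of time limits the whiskers of a delay embedding: an excursion that is homologically trivial at scale $r\ge\delta$ has height at most $Lr$, measured on sub-windows. It follows that every sufficiently well-sampled pattern creates a persistent loop, and that any choice of persistent cycles recovers the normal sub-windows. The same linear law holds for images, with volume in place of duration. Our detection guarantee concerns fixed thresholds and the sub-window score. The automatic threshold selection of Bois et al. (2024) and their whole-window score are not covered, and we have not determined whether the term $J\lambda$ is necessary in positive characteristic.
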